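# Identifiability of Self-Excitation in Mixtures of Count Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**
Mixtures of Poisson processes explain clumps of events by differences between units, whereas Hawkes processes explain them by triggering. We determine when the two effects can be separated. The model is a mixture of linear Hawkes processes that share a nonzero, twice continuously differentiable kernel $\phi$. The distribution of the baseline is unrestricted, provided that events can occur arbitrarily near the start of the observation window. The branching ratio is identified for every mixing distribution if and only if $\phi(0)=0$. For each kernel with $\phi(0)>0$, we construct one count process that is compatible with all branching ratios in a small interval. For subcritical log-convex kernels, including the Omori law, there is also such a construction with stationary, ergodic baselines. The presence of excitation is easier to identify than its strength: no mixing distribution turns the model into a mixture of Poisson processes unless $\phi(t)=ae^{-\beta t}$ with $\beta\ge0$.

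**Keywords** Count process · Cox process · Hawkes process · Identifiability · Mixture models

## 1 Introduction

Ng and Murphy (2021) cluster count processes with a mixture of non-homogeneous Poisson processes, and their consistency result rests on the identifiability of the mixing distribution. They suggest Hawkes processes as an alternative when an event influences later ones. This raises two questions. Can a sufficiently rich Poisson mixture already account for such data? If the components are Hawkes processes, do the data determine how much clumping is due to triggering?

This is the problem of true and apparent contagion (Feller 1943; Bates and Neyman 1952). Hawkes (1971) gave a self-exciting process with the second-order properties of a doubly stochastic one. Models containing both effects have since been used for clustering (Xu and Zha 2017) and for crime data (Mohler 2013; Miscouridou et al. 2023). Ignoring variation in the baseline can inflate the estimated branching ratio (Filimonov and Sornette 2015) and produce spurious cross-excitation (Jung and Lee 2026). With a deterministic baseline the kernel is identifiable (e.g., Miscouridou and Sulem 2026).

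The closest result to ours is in the preprint *When is a Hawkes process a Cox process?* (2026). It shows that a stationary Hawkes process with constant baseline is a Cox process exactly when its kernel is zero or exponential. One might then expect every non-exponential kernel to be identifiable in the presence of heterogeneity.

We show that this is false, and we answer both questions for twice continuously differentiable kernels shared by all components. Every such kernel with $\phi(0)>0$ admits an exact trade between excitation and heterogeneity, over a small range of branching ratios. No such trade exists when $\phi(0)=0$. The trade can remove all the excitation only when the kernel is exponential, and this holds without smoothness, stationarity or moment conditions on the random baseline. We assume only that events can occur near time zero, so that the whole kernel is relevant.

Section 2 collects definitions. Section 3 introduces the mixture and states the results, and Section 4 applies them to standard kernels. Section 5 discusses their limitations. The main proofs are in three appendices.

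## 2 Preliminaries

Processes are observed on $[0,T]$ unless stated otherwise. We write $\langle v,M\rangle=\int v\,dM$, identify a function with the measure having that density, and use $\|\cdot\|$ for the supremum norm. Constants denoted by $C$ may change from line to line.

### 2.1 Cox Process

A Cox process, or mixture of Poisson processes, is conditionally Poisson given a random finite measure. The class of Cox laws is closed under convergence in distribution. Indeed, tightness of the total counts gives tightness of the directing measures, and any subsequential limit of these directs the limit process.

### 2.2 Hawkes Process

A *kernel* is a non-negative function $\phi\in C^2[0,T]$, and its *branching ratio* is $\rho=\int\phi$. Given a finite measure $M$, called the *baseline*, immigrants arrive as a Poisson process with mean measure $M$. Each event at time $t$ independently produces a Poisson process of children with intensity $\phi(\cdot-t)$ on $(t,T]$. The Hawkes process $X$ consists of the event times $t_i$ of all generations.

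Define
$$K_\phi v(t)=\int_t^T\phi(r-t)v(r)\,dr,$$
and abbreviate $K_\phi$ to $K$. For measurable $h:[0,T]\to[0,1]$, the cluster representation (Hawkes and Oakes 1974) gives
$$E\prod_i h(t_i)=e^{-\langle v,M\rangle},\qquad 1-v=h\,e^{-Kv}. \tag{1}$$
Here $1-v(t)\in[0,1]$ is the generating functional of the family founded at $t$. By Gronwall's inequality, the second equation has only one bounded solution. The left side of the first equation, as a functional of $h$, determines the law of $X$.

### 2.3 Inverse of the Kernel

Suppose $a=\phi(0)>0$, and put $\beta=-\phi'(0)/a$. There is a unique continuous function $\pi$ with
$$\phi'+\beta\phi=\pi*\phi. \tag{2}$$
Both sides vanish at zero, and differentiating gives the Volterra equation $a\pi+\pi*\phi'=\phi''+\beta\phi'$. Equation (2) is familiar from regenerative phenomena (Kingman 1972), although here $\pi$ may change sign. The kernel equals $ae^{-\beta t}$ exactly when $\pi\equiv0$.

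Put $Bg=\beta g-K_\pi g$. Differentiation and integration by parts give, respectively,
$$-(Kv)'+BKv=av\quad\text{a.e.},\qquad K(-g'+Bg)=ag, \tag{3}$$
for bounded $v$, and for $g\in C^1[0,T]$ with $g(T)=0$.

## 3 Model and Results

### 3.1 Mixture of Hawkes Processes

Draw $M$ from a mixing distribution $P$ on finite measures, and then generate $X$ with kernel $\phi$. Denote the law of $X$ by $H(\phi,P)$. Independent replicates of $X$ can reveal this law and nothing more.

The laws $H(0,P)$ are the Poisson mixtures. They include the model of Ng and Murphy (2021) when its scaling factors are regarded as random.

Let $\mathbb P$ be the set of mixing distributions such that $P(M[0,\epsilon]>0)>0$ for every $\epsilon>0$. This says that $X$ can have events arbitrarily near zero, so it holds for all representations of a given law or for none.

The model is stable under two operations. The restriction of $X$ to $[0,x]$ is again a mixture with kernel $\phi$. Also, conditionally on an event $A$ determined by $X$ on $[0,s]$, the events after $s$ form a mixture with kernel $\phi$. Its baseline has the conditional law, given $A$, of
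$$M^+(dt)=1_{\{t>s\}}\Big(M(dt)+\sum_{t_i\le s}\phi(t-t_i)\,dt\Big). \tag{4}$$

### 3.2 Strength of Excitation

We first reduce the problem to a single constant. The proof is in Appendix A.

**Proposition 3.1** *Let $\phi\not\equiv0$ and $\psi$ be kernels, let $P\in\mathbb P$, and suppose $H(\phi,P)=H(\psi,Q)$. Then $\psi=\gamma\phi$ for some $\gamma\ge0$. If $\phi(0)=0$, then $\gamma=1$. Whenever $\gamma=1$, we have $Q=P$.*

Our first main result shows that the factor $\gamma$ is unidentifiable for every remaining kernel. Any mixture with smooth baselines can be made ambiguous by changing the baseline on an event of arbitrarily small probability.

**Theorem 3.2** *Let $\phi$ be a kernel with $\phi(0)>0$. There are positive constants $c_0,C,\eta_0$, depending only on $\phi$ and $T$, with the following property. Let $P$ be the law of any random non-negative function $\mu\in C^1[0,T]$, and let $0<\eta\le\eta_0$. Then there are mixing distributions $P_\gamma$ such that*
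$$H(\gamma\phi,P_\gamma)=H(\phi,P_1)\qquad\text{for all }|\gamma-1|\le c_0\eta,$$
*and*
$$d_{TV}(P_1,P)\le E\min\{1,\;C\eta(\|\mu\|+\|\mu'\|)\}.$$
*Under $P_\gamma$, the baseline is $\gamma\mu$ plus a random non-negative step function with finitely many steps.*

Thus the branching ratio of a nonzero kernel is identified for all $P\in\mathbb P$ if and only if $\phi(0)=0$. When $\phi(0)>0$, no estimator of it is consistent over all mixing distributions, even if the shape of the kernel is known.

The ambiguity can persist over an infinite observation period. On $\mathbb R$, the construction of Section 2.2 defines a stationary process whenever $\rho<1$ and the baseline is stationary with finite mean.

**Theorem 3.3** *Let $\phi\in C^2[0,\infty)$ be positive and log-convex, with $\rho<1$. There are $\epsilon>0$ and a stationary point process $X$ on $\mathbb R$, with positive finite rate, such that the following holds. For every $|\gamma-1|\le\epsilon$, the process $X$ has the law of a Hawkes process with kernel $\gamma\phi$ and a stationary, ergodic random baseline of finite mean.*

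Both theorems are proved in Appendix B. A change in $\gamma$ can formally be offset by adding random steps to the baseline, but some of the required probabilities are negative. We add an auxiliary branching process to the baseline. After a linear change of variables, its positive weights absorb the negative ones.

### 3.3 Presence of Excitation

Our second main result identifies the kernels for which $\gamma=0$ is possible.

**Theorem 3.4** *Let $\phi\not\equiv0$ be a kernel. There exists $P\in\mathbb P$ for which $H(\phi,P)$ is a mixture of Poisson processes if and only if $\phi(t)=ae^{-\beta t}$ on $[0,T]$, with $a>0$ and $\beta\ge0$.*

For $a<\beta$, sufficiency follows from the preprint cited in Section 1. The new assertion is necessity for arbitrary $P$. It does not follow from the case of a deterministic baseline, since a mixture of laws that are not Cox can be Cox. Appendix C proves both directions.

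**Corollary 3.5** *Let $\phi\not\equiv0$ be a kernel not of the form in Theorem 3.4, and let $P\in\mathbb P$. Then $H(\phi,P)$ is at positive total variation distance from the set of all Poisson mixtures. The factors $\gamma$ for which $H(\phi,P)=H(\gamma\phi,Q)$ for some $Q$ are bounded away from zero.*

*Proof* The first claim follows from Theorem 3.4 and Section 2.1. In a representation with kernel $\gamma\phi$, the immigrants form a Cox process. For every $k$, it differs from $X$ with probability at most $\Pr(X[0,T]>k)+k\gamma\rho$. Arbitrarily small $\gamma$ would therefore contradict the first claim. ∎

## 4 Examples

Table 1 applies the results to common kernels. An entry "Yes" means that the conclusion holds for every $P\in\mathbb P$.

**Table 1** Identifiability under unrestricted heterogeneity

| Kernel | Distinct from all Poisson mixtures | Branching ratio identified |
|---|---|---|
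| Erlang, proportional to $t^ke^{-\beta t}$ with integer $k\ge1$ | Yes | Yes |
| Omori, $a(1+t/\tau)^{-p}$ | Yes | No |
| Positive sum of two or more exponentials with distinct decay rates | Yes | No |
| Gaussian, $ae^{-t^2/\tau^2}$ | Yes | No |
| Exponential, $ae^{-\beta t}$ with $\beta\ge0$ | No | No |

The Omori kernel used in seismology (Ogata 1988) and positive sums of exponentials are log-convex. Theorem 3.3 therefore applies to them when they are subcritical.

If the data follow a mixture with one of the first four kernels, no choice of Poisson components, however numerous, approximates their law arbitrarily well. In contrast, a homogeneous population with exponential excitation and constant baseline is exactly a Poisson mixture.

## 5 Discussion

Extending a Poisson mixture to Hawkes components changes what can be inferred. For smooth kernels, excitation that builds up from zero is identified together with the mixing distribution. Excitation that starts immediately can be partly exchanged for heterogeneity, and it can be wholly exchanged only in the exponential case. A consistent estimator of the branching ratio for a kernel with $\phi(0)>0$ must therefore rely on a restriction of the mixing distribution.

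The intervals in Theorems 3.2 and 3.3 are short, and we have not determined the full set of compatible branching ratios. Our results do not cover discontinuous or unbounded kernels, marks, or kernels that differ between clusters. Corollary 3.5 is qualitative, so the sample size needed to detect excitation remains to be studied.

## Appendix A: Proof of Proposition 3.1

Throughout this appendix, $H(\phi,P)=H(\psi,Q)$, with baselines $M\sim P$ and $\tilde M\sim Q$. Either kernel may be zero.

**Lemma A.1** *For bounded measurable $f\ge0$, there are unique bounded functions $w,\tilde w$ with*
$$we^{K_\phi(1+w)}=f=\tilde we^{K_\psi(1+\tilde w)}.$$
*They lie between $0$ and $f$, and*
$$Ee^{-\langle1+w,M\rangle}=Ee^{-\langle1+\tilde w,\tilde M\rangle}. \tag{5}$$

*Proof* Consider the Volterra equation $w_z=zfe^{-K(1+w_z)}$. For each complex $z$, bounded solutions are unique by Gronwall's inequality. For $z\in[0,1]$, Picard iteration on $\{0\le w\le zf\}$ gives a solution.

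The derivative of $w\mapsto we^{K(1+w)}$ is $v\mapsto e^{K(1+w)}(v+wKv)$, which is invertible because $K$ is a Volterra operator. By the implicit function theorem, $z\mapsto w_z$ extends analytically to a connected complex neighbourhood of $[0,1]$. We take it small enough that $\operatorname{Re}(1+w_z)\ge1/2$. Then $Ee^{-\langle1+w_z,M\rangle}$ is analytic there, since the integrand is analytic and bounded by one.

For small negative $z$, (1) identifies this expectation with $E\prod_i(-zf(t_i))$. The same holds for the other representation. The identity theorem now gives (5). ∎

**Lemma A.2** *Suppose $P\in\mathbb P$, and let $J=[0,\epsilon]$ with $0<\epsilon<T$. There is a constant $C$ such that, for every $f$ as above that vanishes on $J$,*
$$\inf_JK_\psi\tilde w\le\sup_JK_\phi w+\log(1+\|w\|)+C.$$
*The same holds with the two representations exchanged.*

*Proof* Let $A_k=\{X(J)=k\}$, $k\ge1$. Choose $C_0$ such that the event $\{M(J)\ge1/C_0,\ M[0,T]\le C_0\}$ has positive probability. Requiring exactly $k$ immigrants in $J$, all childless, shows that
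$$\Pr(A_k,\ M[0,T]\le C_0)\ge e^{-Ck}/k!.$$
Apply (5) to the conditional baselines (4), and multiply by $\Pr(A_k)$. This gives
$$\begin{aligned}
e^{-k\inf_JK_\psi\tilde w}&\ge E\big[1_{A_k}e^{-\langle1+\tilde w,\tilde M^+\rangle}\big]=E\big[1_{A_k}e^{-\langle1+w,M^+\rangle}\big]\\
&\ge\frac{e^{-Ck}}{k!}\exp\Big\{-C_0(1+\|w\|)-k\rho-k\sup_JK_\phi w\Big\}.
\end{aligned}$$
Take $k=\lceil1+\|w\|\rceil$ and use $k!\le k^k$. ∎

*Proof of Proposition 3.1* Fix $x\in(0,T]$ and restrict the process to $[0,x]$. Put $a=\phi(0)$ and $\tilde a=\psi(0)$. For large $m$, let $I=[x-m^{-2},x]$ and $w=m^31_I$, so that $\int w=m$. Define $f$ and $\tilde w$ as in Lemma A.1, and put $W(t)=\int_t^x\tilde w$. Both $f$ and $\tilde w$ vanish off $I$. Since $\phi$ is Lipschitz,
$$f(t)=(1+o(1))\,m^3e^{am^3(x-t)}\quad\text{uniformly on }I.$$

Suppose that $\|\tilde w\|=O(m^3)$ and $W(0)/m\to\theta$. Divide both inequalities of Lemma A.2 by $m$, let $m\to\infty$, and then let $\epsilon\to0$. The result is
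$$\phi(x)=\theta\psi(x).$$
We check the supposition in three cases.

1. If $a=\tilde a=0$, then $\tilde w\le f=O(m^3)$, so $K_\psi(1+\tilde w)=o(1)$ on $I$. Thus $\theta=1$.

2. If $a=0<\tilde a$, then $\tilde we^{\tilde aW/2}\le f=O(m^3)$ on $I$. Integration gives $W(0)=O(\log m)$, so $\theta=0$ and $\phi\equiv0$. By symmetry, $\tilde a=0<a$ forces $\psi\equiv0$.

3. If $a,\tilde a>0$, integrating $\tilde we^{\tilde aW/2}\le f$ gives $W(0)=O(m)$. Hence $K_\psi(1+\tilde w)=\tilde aW+o(1)$ on $I$, and a second integration gives
$$\frac{e^{\tilde aW(t)}-1}{\tilde a}=(1+o(1))\frac{e^{am^3(x-t)}-1}{a}.$$
So the ratio of $e^{\tilde aW(t)}$ to $e^{am^3(x-t)}$ is bounded above and away from zero on $I$. It follows that $\|\tilde w\|=O(m^3)$ and $\theta=a/\tilde a$.

This proves the claims about $\psi$. If $\psi=\phi$, then (5) holds with $\tilde w=w$ for every bounded $w\ge0$. Uniqueness of Laplace functionals gives $P=Q$. ∎

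We record one more consequence. If $\psi\equiv0$, then $\tilde w=f$ and $\log(1+\|f\|)=am+o(m)$. Lemma A.2 with the representations exchanged gives
$$\phi(x)\le\phi(0)\qquad(0\le x\le T). \tag{6}$$

## Appendix B: Construction of Indistinguishable Mixtures

Assume $a=\phi(0)>0$. Constants in this appendix do not depend on $\eta$, $\gamma$ or $\mu$.

### B.1 Changing the Kernel

Fix $h$. Let $v$ and $V$ solve (1) for the kernels $\phi$ and $\gamma\phi$, respectively, and put
$$y=1-\gamma e^{K(v-\gamma V)}.$$
Then $(1-y)(1-v)=\gamma(1-V)$. Differentiating and using (3), we obtain almost everywhere
$$-y'=\gamma a(1-V)y+(1-y)U,\qquad y(T)=1-\gamma, \tag{7}$$
where
$$U=B\log(1-y)+q,\qquad q=-(\log\gamma)B1-a(1-\gamma).$$

For $\mu\in C^1[0,T]$, define the signed measure
$$c(dt)=a^{-1}\{\mu(0)\delta_0(dt)+(\mu'+\beta\mu-\pi*\mu)(t)\,dt\}.$$
By (3) and integration by parts,
$$\langle v,\mu\rangle=\gamma\langle V,\mu\rangle+\int\{\log(1-y)-\log\gamma\}\,dc. \tag{8}$$

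Put $b=8(1+|\beta|)$ and introduce an auxiliary equation that does not involve $\gamma$:
$$-x'=\{a(1-v)-\beta\}x+K_{|\pi|}x+(1+\xi)(\eta+bS),\qquad x(T)=\eta, \tag{9}$$
where
$$\xi=\frac{x}{1-x},\qquad S=\xi^2+\xi K_{|\pi|}\xi+K_{|\pi|}(\xi^2).$$
Section B.3 shows that (9) has a small non-negative solution. Set
$$\sigma=(1-y)x,\qquad z_\pm=\tfrac12(\sigma\pm3y).$$
In differentiating $\sigma$, the terms involving $v$ and $V$ combine as
$$(1-y)a(1-v)x-\gamma a(1-V)xy=\gamma a(1-V)\sigma.$$
Thus (7) and (9) give
$$-z_\pm'=\{\gamma a(1-V)-\beta\}z_\pm+G_\pm(z),\qquad z_\pm(T)=\tfrac12\{\gamma\eta\pm3(1-\gamma)\}, \tag{10}$$
where
$$\begin{aligned}
2G_\pm&=K_{|\pi|\pm\pi}z_++K_{|\pi|\mp\pi}z_-+(1-y)(1+\xi)(\eta+bS)+E_1-\sigma U\pm3E_2,\\
E_1&=K_{|\pi|}(xy)-yK_{|\pi|}x,\\
E_2&=(1-y)q+B\{\log(1-y)+y\}-yB\log(1-y).
\end{aligned}$$
Here $E_1=(1-y)K_{|\pi|}x-K_{|\pi|}\sigma$ and $E_2=(1-y)U+By$.

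Since $\|q\|=O(|\gamma-1|)$, we can choose $c_0$ so that, for $\eta\le1$ and $|\gamma-1|\le c_0\eta$,
$$\tfrac12\le\gamma\le2,\qquad 8\|q\|\le\eta,\qquad z_\pm(T)\ge0. \tag{11}$$

### B.2 Positivity of the Coefficients

All quantities in $G_\pm$ are functions of $z=(z_+,z_-)$, through
$$\sigma=z_++z_-,\qquad y=\frac{z_+-z_-}{3},\qquad x=\frac{\sigma}{1-y},\qquad \xi=\frac{\sigma}{1-p},$$
where $p=\sigma+y=(4z_++2z_-)/3$. Hence $G_\pm(z)(t)$ is a power series in $z(t)$, plus an integral over $r>t$ of a power series in $(z(t),z(r))$. These converge absolutely when $|z|=|z_+|+|z_-|\le1/2$.

**Lemma B.1** *Under (11), all coefficients of $G_+$ and $G_-$ are non-negative.*

*Proof* We use Cauchy's method of majorants. Write $f\ll g$ if each coefficient of $f$ is bounded in absolute value by the corresponding coefficient of $g$. For integral terms, this refers to the integrands.

We have $y\ll\sigma/3\ll p/2$. Consequently each of $\sigma$, $y$, $x$ and $\log(1-y)$ is $\ll\xi$, and $\log(1-y)+y\ll\xi^2$. It follows that
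$$E_1\ll S,\qquad \sigma U\ll|q|\xi+(1+|\beta|)S,\qquad E_2\ll|q|(1+\xi)+2(1+|\beta|)S.$$
Therefore
$$E_1-\sigma U\pm3E_2\ll4|q|(1+\xi)+bS\ll\tfrac12\eta(1+\xi)+bS. \tag{12}$$

Since $\xi=\sigma+p\xi$, we also have $y(1+\xi)\ll\sigma/3+p\xi/2\ll\xi/2$. So the coefficients of $(1-y)(1+\xi)$ are at least those of $1+\xi/2$. The term $(1-y)(1+\xi)(\eta+bS)$ therefore majorizes the right side of (12). The two remaining terms of $2G_\pm$ have the non-negative kernels $|\pi|\pm\pi$. ∎

Apart from those two linear terms, every term of $G=(G_+,G_-)$ has a factor $\eta$ or $q$, or has degree at least two. Thus, for $\|z\|,\|\tilde z\|\le1/2$,
$$\begin{aligned}
|G(z)|(t)&\le K_{|\pi|}|z|(t)+C(\eta+\|z\|^2),\\
|G(z)-G(\tilde z)|(t)&\le\{\|\pi\|_1+C(\eta+\|z\|+\|\tilde z\|)\}\sup_{r\ge t}|z-\tilde z|(r).
\end{aligned} \tag{13}$$

### B.3 Solution as a Laplace Transform

Call a functional of bounded measurable $V\ge0$ a *positive transform* if it equals $\int e^{-\langle V,m\rangle}\nu(dm)$ for a finite measure $\nu$ on non-negative step functions with bounded support and finitely many steps. Products of positive transforms are positive transforms. So are their sums and integrals with non-negative weights, provided the value at $V=0$ is finite.

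Now let $V\ge0$ be any bounded measurable function, and put $\lambda=\beta-\gamma a+\gamma aV$. The integral form of (10) is
$$z(t)=e^{-\int_t^T\lambda}z(T)+\int_t^Te^{-\int_t^r\lambda}\,G(z)(r)\,dr. \tag{14}$$
Let $z^{(n)}$ be its Picard iterates, starting from zero. The exponential factors are bounded by a constant $C_1$, uniformly in $V$. Take $A=C_1(2+2TC+\|\pi\|_1)$, with $C$ from (13). For sufficiently small $\eta$, induction using (13) gives
$$|z^{(n)}(t)|\le A\eta e^{A(T-t)}\le\tfrac14.$$

Each factor $e^{-\int_t^r\lambda}$ is a positive transform, with step function $\gamma a1_{[t,r]}$. By Lemma B.1 and (11), the components of $z^{(n+1)}(t)-z^{(n)}(t)$ are positive transforms as well. To see this inductively, expand $G(z^{(n)})-G(z^{(n-1)})$ in $z^{(n-1)}$ and $z^{(n)}-z^{(n-1)}$.

The iterates therefore increase to a solution $z(t;V)$ of (14). Its components are positive transforms, their measures depend measurably on $t$, and $|z(t;V)|\le C\eta$.

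When $\gamma=1$, we have $q=0$, and every iterate has $z_+=z_-$. Then $x(t;v)=z_+(t;v)+z_-(t;v)$ solves (9). We use this solution for every $\gamma$.

Finally, let $v$ and $V$ arise from the same $h$. The pair $\frac12\{(1-y)x\pm3y\}$ of Section B.1 solves (10). By (13) and Gronwall's inequality, it agrees with $z(\cdot;V)$ backwards from $T$ for as long as its norm is at most $1/2$. Since $|z(\cdot;V)|\le1/4$, continuity gives agreement on all of $[0,T]$. In particular, the function $\xi$ computed from $z(\cdot;V)$ equals
$$\xi_v=\frac{x(\cdot;v)}{1-x(\cdot;v)},$$
which does not depend on $\gamma$.

### B.4 Proof of Theorem 3.2

Fix $\mu$. With $\xi$ and $y$ computed from $z(\cdot;V)$, put
$$\Psi_\gamma(V)=\int\xi\,d|c|-\int\log(1-y)\,dc.$$
Since $\log(1-y)\ll\xi$, this is a positive transform. Its measure $\nu_\gamma$ has total mass at most $C\eta(\|\mu\|+\|\mu'\|)$.

Let $M_\gamma$ be $\gamma\mu$ plus the sum of the points of a Poisson process of step functions with mean measure $\nu_\gamma$. Then
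$$\log Ee^{-\langle V,M_\gamma\rangle}=-\gamma\langle V,\mu\rangle+\Psi_\gamma(V)-\Psi_\gamma(0).$$
The choice $h\equiv1$ gives $v=V=0$ and $y\equiv1-\gamma$. Using this and (8), we obtain for every $h$
$$\log Ee^{-\langle V,M_\gamma\rangle}=-\langle v,\mu\rangle+\int(\xi_v-\xi_0)\,d|c|. \tag{15}$$

By (1), the left side is the logarithm of the generating functional of the process with kernel $\gamma\phi$ and baseline $M_\gamma$. The right side does not involve $\gamma$. All these processes therefore have the same law.

The probability that $M_1\ne\mu$ is at most the mass of $\nu_1$. The construction is measurable in $\mu$, and the range of $\gamma$ does not depend on $\mu$. Averaging over $\mu\sim P$ completes the proof. ∎

### B.5 Proof of Theorem 3.3

We first show that $\pi\ge0$, by the argument of Kaluza (1928). The function $k=\phi'/\phi$ is non-decreasing. Subtracting $k(t)$ times (2) from its derivative gives
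$$a\pi(t)=k'(t)\phi(t)+\int_0^t\pi(r)\phi(t-r)\{k(t)-k(t-r)\}\,dr.$$
This Volterra equation has non-negative forcing and a non-negative kernel, so $\pi\ge0$.

An integrable log-convex function decreases to zero. Integrating (2) therefore gives $\|\pi\|_1=\beta-a/\rho$. Hence
$$\beta-\gamma a-\|\pi\|_1=a(1/\rho-\gamma) \tag{16}$$
is bounded below by a positive constant for $\gamma$ near one.

Now take $T=\infty$ and $t\in\mathbb R$, and omit the terminal conditions and the first term of (14). Lemma B.1 and (13) are unchanged. By (16), for small $\eta$ the iterates are bounded by $C\eta$, and (14) is a contraction on a fixed small ball, uniformly in $V\ge0$.

As before, the components of the solution $z(t;V)$ are positive transforms, and $\gamma=1$ supplies $x(t;v)$. The solution commutes with time shifts and depends only on $V$ on $[t,\infty)$.

Let $1-h$ have compact support. By subcriticality, (1) holds with integrable $v$ and $V$. These vanish on some half-line $[T_0,\infty)$.

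For $h\equiv1$, the pair $\frac12\{(1-y)x\pm3y\}$ is a constant solution of (10) of size $O(\eta)$. It satisfies (14), so it equals $z(\cdot;0)$ by the contraction property. For general $h$, the pair therefore agrees with $z(\cdot;V)$ on $[T_0,\infty)$. The backward uniqueness argument of Section B.3 extends the agreement to $\mathbb R$.

Let $\nu_\gamma$ be the measure of the positive transform $\xi(0)-\log(1-y(0))$. Fix a constant $\mu>0$ and put
$$M_\gamma(t)=\gamma\mu+\sum_jm_j(t-\tau_j),$$
where the pairs $(\tau_j,m_j)$ form a Poisson process with mean measure $(\mu/\rho)\,d\tau\,\nu_\gamma(dm)$. This baseline is stationary and ergodic, being a shift-covariant function of a homogeneous marked Poisson process.

For constant $V\equiv\theta$, the contraction property gives $\|z(\cdot;\theta)-z(\cdot;0)\|\le C\theta$. Thus $\int(1-e^{-\theta\int m})\,\nu_\gamma(dm)\le C\theta$. Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $M_\gamma$ has finite mean.

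Finally, $\int K(v-\gamma V)=\rho\int(v-\gamma V)$, so (8) holds with $c(dt)=(\mu/\rho)\,dt$. The Laplace functional of the Poisson process then gives (15) again, and the law of $X$ does not depend on $\gamma$. ∎

## Appendix C: Proof of Theorem 3.4

### C.1 Sufficiency

Let $\phi(t)=ae^{-\beta t}$ with $\beta>0$, and let $\mu>0$ be constant. Then $\pi=0$, $c\ge0$ and $q=\beta\log(1/\gamma)-a(1-\gamma)$. For all small $\gamma>0$ we have $q\ge0$, and (7) becomes
$$-y'=\{\gamma a(1-V)-q-\beta\}y+q+\beta\sum_{k\ge2}\frac{y^k}{k(k-1)},\qquad y(T)=1-\gamma.$$

Apply the iteration of Section B.3 to this scalar equation. The iterates are bounded by $1-\gamma$, which is the solution for $V=0$. So $y(t)$ is a positive transform, and hence so is $-\int\log(1-y)\,dc$.

Let $M_\gamma$ be $\gamma\mu$ plus the corresponding Poisson sum of step functions. By (8), $Ee^{-\langle V,M_\gamma\rangle}=e^{-\langle v,\mu\rangle}$. The Hawkes process with baseline $\mu$ thus has a representation with kernel $\gamma\phi$ for all small $\gamma$.

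The immigrants in this representation form a Cox process, which differs from $X$ with probability at most $\gamma\rho\,EX[0,T]$. Letting $\gamma\downarrow0$ shows that $X$ is Cox. The case $\beta=0$ follows by letting $\beta\downarrow0$. ∎

### C.2 Necessity

Suppose $H(\phi,P)$ is Cox, with $P\in\mathbb P$ and $\phi\not\equiv0$. By (6), $a>0$ and $\beta\ge0$. It remains to prove $\pi\equiv0$.

Suppose instead that $\pi(x_0)\ne0$ for some $x_0\in(0,T)$. We construct many nearly uncorrelated changes of measure, each of which rescales the earlier Cox intensity in the same direction. Their average is almost no change of measure at all, and this leads to a contradiction.

**Step 1: A baseline bounded below.** Choose $0<s<x_0$ so small that $T'=x_0+s<T$, that $\phi\ge a/2$ on $[0,s]$, and that $\pi$ has no zero on $[x_0-s,x_0+s]$. Put $J=(s/3,2s/3]$ and $I=(s,T]$.

Condition on $X[0,s/3]\ge1$ and delete the events in $[0,s/3]$. By (4), the resulting process is still both a Hawkes mixture and a Cox process. Call its baseline $M$ and its directing measure $\Lambda$. Then
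$$M(J)\ge m_0=as/6\quad\text{almost surely}.$$

Reweight their laws by $e^{-M[0,T]}$ and $e^{-\Lambda[0,T]}$, respectively. The normalizing constants agree, by (5) with $f=0$. From now on $E$ refers to the normalized, reweighted laws. With $Y=e^{K1}\Lambda$ and $F(w)=we^{Kw}$, (5) reads
$$L(w):=Ee^{-\langle w,M\rangle}=Ee^{-\langle F(w),Y\rangle}\qquad\text{for bounded }w\ge0. \tag{17}$$
Moreover, $Ee^{M[0,T]}$ and $EY[0,T]$ are finite.

Write $E_w$ for expectation after tilting the law of $M$ by $e^{-\langle w,M\rangle}/L(w)$, or the law of $Y$ by $e^{-\langle F(w),Y\rangle}/L(w)$.

**Step 2: Uniform bounds.** Let $R$ be large. Call $w$ *admissible* if it vanishes off $I$ and lies in $[R/2,2R]$ on $I$. Constants below do not depend on $R$ or on admissible $w$.

Tilting decreases the mean of $\langle w,M\rangle$, so $E_wM(I)\le4EM(I)$. Jensen's inequality gives $L(w)\ge e^{-CR}$ and $E_wM(J)\le\log E_we^{M(J)}$. Hence
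$$E_wM(I)\le C,\qquad E_wM(J)\le CR. \tag{18}$$
In particular, $\log L$ is $C$-Lipschitz in the supremum norm on the convex set of admissible functions.

Define the positive measure $\nu_w(dt)=F(w)(t)\,E_wY(dt)$ on $I$. Differentiating (17) in a bounded direction $v$ supported in $I$ gives
$$E_w\langle v,M\rangle=\int_I(v/w+Kv)\,d\nu_w. \tag{19}$$
On $(s,T']$ we have $K1_I\ge b_0$, where $b_0=\int_0^{T-T'}\phi>0$. Taking $v=1_I$ therefore yields
$$\nu_w(s,T']\le C. \tag{20}$$

**Step 3: Disjoint perturbations.** Let $d=\lceil(\log R)^3\rceil$. Choose non-negative $C^1$ functions $g_1,\dots,g_d$ with disjoint supports in $(x_0,T')$, such that $\int g_i=1$, $\|g_i\|\le Cd$ and $\|g_i'\|\le Cd^2$. Put
$$v_i=a^{-1}(-g_i'+Bg_i)1_I.$$
Then $\|v_i\|\le Cd^2$, and $v_i$ vanishes off $(s,T']$. By (3), $Kv_i=g_i$ on $I$, while
$$Kv_i(t)=\frac1a\int_t^s\phi(r-t)\int\pi(x-r)g_i(x)\,dx\,dr\qquad(t\in J).$$
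By the choice of $s$, there is $\kappa>0$, independent of $R$, such that
$$Kv_i\ge2\kappa\text{ on }J\text{ for all }i,\qquad\text{or}\qquad Kv_i\le-2\kappa\text{ on }J\text{ for all }i. \tag{21}$$

**Step 4: Choosing the tilt.** We average over perturbations to make the baseline nearly deterministic in the directions $v_i$. A related averaging device appears in Montanari (2008).

Let $n=\lfloor\sqrt R\rfloor$, and consider
$$w=R1_I+\sum_{i=1}^dj_iv_i,\qquad j_i\in\{0,\dots,n-1\}.$$
Since $nd^3=o(R)$, these functions, and their perturbations on $I$ used below, are admissible for large $R$. Put $D_i=e^{-\langle v_i,M\rangle}L(w)/L(w+v_i)$. Then $E_wD_i=1$ and
$$0\le\log E_wD_i^2=\log L(w+2v_i)-2\log L(w+v_i)+\log L(w).$$
The sum over $j_i$ telescopes, and it is at most $Cd^2$ by the Lipschitz bound. The average of $\sum_i\log E_wD_i^2$ over all $(j_1,\dots,j_d)$ is therefore at most $Cd^3/n$. For large $R$, we may fix $w$ such that
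$$E_w(D_i-1)^2\le R^{-1/3}\qquad(1\le i\le d). \tag{22}$$

**Step 5: The changes of measure for $Y$.** Put
$$Z_i=e^{-\langle F(w+v_i)-F(w),Y\rangle}\frac{L(w)}{L(w+v_i)},$$
so that $E_wZ_i=1$. Let $\epsilon=R^{-1/2}$. For large $R$ and $i\ne j$, we claim that
$$\begin{aligned}
F(w+v_i)+F(w+v_j)-F(w)&\ge F(w+v_i+v_j-\epsilon1_I),\\
2F(w+v_i)-F(w)&\ge F(w+v_i-\epsilon1_I).
\end{aligned} \tag{23}$$

Off $I$, all terms vanish. On $(T',T]$, both inequalities reduce to $F(w)\ge F(w-\epsilon1_I)$.

On $(s,T']$, divide by $F(w)$. The supports are disjoint, so $e^{g_i}+e^{g_j}-1=e^{g_i+g_j}$. The left side of the first inequality is thus at least $(1-Cd^2/R)e^{g_i+g_j}$. Its right side is at most $(1+Cd^2/R)e^{g_i+g_j-\epsilon b_0}$. Since $d^2/R=o(\epsilon)$, the inequality holds. The second follows in the same way from $2e^{g_i}-1\ge e^{g_i}$.

Because $Y$ is a positive measure, (17), (23) and the Lipschitz bound give
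$$E_wZ_iZ_j\le e^{C\epsilon}E_wD_iD_j\le1+CR^{-1/3}\qquad(i\ne j),$$
where the last step uses (22). With Jensen's inequality, they also give
$$E_wZ_i^2\le e^{C\epsilon}\frac{L(w)}{L(w+v_i)}\le\exp\{C\epsilon+E_w\langle v_i,M\rangle\}.$$

By (19) and (20),
$$E_w\langle v_i,M\rangle\le\frac{Cd^2}{R}+\int g_i\,d\nu_w,\qquad\sum_i\int g_i\,d\nu_w\le Cd.$$
So $E_wZ_i^2\le C$ for at least $d/2$ indices. The average $\bar Z$ of the $Z_i$ over these indices satisfies
$$E_w(\bar Z-1)^2\le C/d. \tag{24}$$

**Step 6: The contradiction.** For $\theta\ge0$, put
$$\ell_w(\theta)=E_we^{-\theta M(J)},\qquad N_\theta=\exp\Big\{-\theta\int_Je^{Kw+\theta K1_J}\,dY\Big\}\in[0,1].$$
Since $K1_J$ vanishes on $I$, applying (17) to $w+\theta1_J$ and to $w+v_i+\theta1_J$ gives
$$\ell_w(\theta)=E_wN_\theta,\qquad
\ell_{w+v_i}(\theta)=E_w\Big[Z_i\exp\Big\{-\theta\int_Je^{Kw+Kv_i+\theta K1_J}\,dY\Big\}\Big].$$

Let $\theta_0=\kappa/\|K1_J\|$, take $0<\theta\le\theta_0$, and put $\theta'=e^{-\kappa}\theta$. In the two cases of (21) we obtain, respectively,
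$$\ell_{w+v_i}(\theta')\le E_w[Z_iN_\theta],\qquad\qquad \ell_{w+v_i}(\theta)\ge E_w[Z_iN_{\theta'}].$$
By (22), $|\ell_{w+v_i}-\ell_w|\le R^{-1/6}$ everywhere. Average over the indices defining $\bar Z$ and use (24). In either case,
$$\ell_w(e^{-\kappa}\theta)-\ell_w(\theta)\le Cd^{-1/2}.$$

Apply this at $\theta=\theta_0e^{-j\kappa}$ for $0\le j<\lceil2\kappa^{-1}\log R\rceil$, and add the inequalities. Since $\ell_w$ is decreasing,
$$\ell_w(\theta_0R^{-2})-\ell_w(\theta_0)\le\frac{C\log R}{\sqrt d}\longrightarrow0\qquad(R\to\infty).$$
However, (18) gives $\ell_w(\theta_0R^{-2})\ge1-C/R$, while Step 1 gives $\ell_w(\theta_0)\le e^{-\theta_0m_0}<1$. This contradiction proves $\pi\equiv0$. ∎
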